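\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Attn}{\operatorname{Attn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Square-Root Law for Certified Top-\emph{k} Attention\\ via Tangent Spaces}
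\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certified Top-$k$ attention mechanism has to find the largest of $n$ scores, and prove that it has missed none, without reading most of the keys. In fixed dimension $d$ this is halfspace searching. The bound known since 1992 gives query time $n^{1-\Theta(1/d)}$ for an index of at most quadratic size. We show that for inputs with $O(\log n)$-bit coordinates the exponent is governed by $\sqrt d$. For every fixed $\gamma\in(0,1]$, a deterministic index built in time $O(n^{1+\gamma})$ returns the exact Top-$k$ set of every query in worst-case time
\[
O\bigl(n^{1+\xi}(k/n)^{\delta}\bigr),\qquad \delta=\Omega\!\left(\frac{\gamma}{\sqrt{d\log d}}\right),
\]
where $\xi>0$ is an arbitrarily small constant. There is no assumption on score gaps, temperature or the distribution of the keys, and keys may arrive one at a time. This yields certified total-variation truncation, and exact nearest-neighbor search with query time $n^{1-\Omega(1/\sqrt{d\log d})}$.

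The exponent is nearly optimal for certification by polyhedral cells, where time $n^{1-O(1/\sqrt d)}$ is necessary. The proof rests on a structural theorem for nonnegative matrices of low rank. We show that a hard instance would have a limit in which each key has a tangent space, and we prove incompatible lower and upper bounds on the dimension of that space.
\end{abstract}

\section{Introduction}

Given a query $q\in\R^d$, keys $k_1,\dots,k_n\in\R^d$ and values $v_1,\dots,v_n$, an attention head computes
\[
\Attn(q,K,V)=\sum_{i=1}^n p_iv_i,\qquad p_i=\frac{e^{s_i}}{\sum_je^{s_j}},\qquad s_i=\frac{\ip q{k_i}}{\sqrt d}.
\]
During decoding, each new query is known only after the previous one has been answered, and direct evaluation reads the whole cache every time. Top-$k$ attention keeps the $k$ largest scores and renormalizes.

Tzachristas, Deng, Tzachristas, Zhang and Chen~\cite{source} studied when this truncation can be certified. They identified its total-variation error with the discarded mass. They also proposed two procedures, $\Delta_k$-Search and MC-Search, that group keys into cells and use a bound on each cell to avoid scoring its members. These procedures have no sublinear worst-case guarantee. That leaves two questions:
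\begin{itemize}
\item How much work does a certificate require when both the keys and the query are adversarial?
\item How fast must the advantage of an index decay as the head dimension grows?
\end{itemize}
Classical range searching saves a factor $n^{\Theta(1/d)}$ over a full scan~\cite{matousek}. Known lower bounds leave room for a saving of $n^{\Theta(1/\sqrt d)}$~\cite{erickson}. We show that the larger saving is essentially attainable.

\subsection{Contributions}

Throughout the paper, logarithms are natural and
\begin{equation}\label{eq:params}
D=d+1,\qquad \eta=\frac1{6\sqrt{D\log D}},\qquad \alpha=2\eta .
\end{equation}

\begin{theorem}[Square-root law]\label{thm:main}
Fix $d\ge50$, $b\ge1$, $\gamma\in(0,1]$ and $\xi>0$, and put $\delta=\gamma\eta$. Let keys and queries be vectors in $\Z^d$ with entries of absolute value at most $n^b$. There is a deterministic index to which $n$ keys can be appended in total time and space $O(n^{1+\gamma})$. At any moment, for every query and every $k\ge1$ up to the current number of keys, it returns $k$ keys of largest score in worst-case time
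\[
O\bigl(n^{1+\xi}(k/n)^{\delta}\bigr).
\]
\end{theorem}

The paper has four parts.
\begin{enumerate}
\item \textbf{A structural theorem for tight key--query pairs.}
The zeros of a nonnegative bilinear form of rank $D$ cannot support a measure that expands too well at all scales (Theorem~\ref{thm:none}). This is the main new ingredient.

\item \textbf{A finite certificate.}
Duality and compactness turn the structural theorem into a covering rule of constant size (Lemma~\ref{lem:cover}).

\item \textbf{Certified selection.}
Applying the rule recursively proves Theorem~\ref{thm:main}. It also gives truncation with a guaranteed total-variation error (Corollary~\ref{cor:tv}).

\item \textbf{Near-optimality.}
An index with $O(n^2)$ polyhedral cells of bounded complexity needs certificates of size $n^{1-O(1/\sqrt d)}$ (Theorem~\ref{thm:lower}). Our index is of this kind. For constant $\gamma$, its saving in the exponent is therefore optimal in this model up to a factor $O(\sqrt{\log d})$.
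\end{enumerate}

\subsection{Applications to LLM-based systems and geometric search}

The index supports causal decoding, since appends and queries can be interleaved. Each answer is exact, so a query may depend arbitrarily on earlier answers. For rows that are too diffuse to truncate, the index can be combined with sampling to approximate the full attention output (Corollary~\ref{cor:dense}).

The case $k=1$ is exact maximum inner product search. Mapping a point $p$ to $(p,\|p\|^2)$ and a query $q$ to $\pm(2q,-1)$ gives exact nearest- and furthest-neighbor search. With $\gamma=1/2$, preprocessing takes time $O(n^{3/2})$ and a query takes time $n^{1-\Omega(1/\sqrt{d\log d})}$. Asking $n$ queries solves bichromatic closest pair and furthest pair in deterministic time $n^{2-\Omega(1/\sqrt{d\log d})}$, again for $O(\log n)$-bit coordinates.

\subsection{Scope and Structure}

We treat one head of fixed dimension, with $n\to\infty$. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:dist} states the structural theorem, and Section~\ref{sec:geometry} proves it. Section~\ref{sec:cover} derives the covering rule, Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:lower} gives the lower bound. Four auxiliary lemmas are proved in the appendix.

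\section{Related Work}

\paragraph{Certified Sparse Attention.}
Our starting point is~\cite{source}. Dehghankar and Asudeh~\cite{da} view sparse attention as range searching and build an index without false negatives, whose pruning rate they measure experimentally. Li~\cite{li} obtains probabilistic certificates from retrieval with perturbed scores.

\paragraph{Complexity of Attention.}
Alman and Song~\cite{as} give an almost-linear algorithm for small entries in logarithmic dimension. For fixed $d$ and arbitrary temperature, Gupta et al.~\cite{gupta} obtain time $\widetilde O(n^{2-1/d})$ for $n$ queries. Huang and Chen~\cite{hc} improve this to match the best known bounds for maximum inner product. Those bounds have the form $n^{2-\Theta(1/d)}$. Saha, Xu and Ye~\cite{sxy} show that, under the Orthogonal Vectors Hypothesis, no polynomial saving is possible once $d$ is unbounded.

\paragraph{Halfspace Searching.}
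Combining the structures of Clarkson~\cite{clarkson} and Matou\v sek~\cite{matousek} gives, with space $S$, query time about $n/S^{1/\lfloor d/2\rfloor}$ for halfspace emptiness; see~\cite{ae}. The exponent reflects the maximum number of faces of a $d$-polytope. Erickson~\cite{erickson} proves lower bounds in a polyhedral model by squaring linear forms, which embeds point--hyperplane incidence in dimension about $\sqrt{2d}$. Section~\ref{sec:lower} adapts his idea.

\paragraph{Analytical Tools.}
Lemmas~\ref{lem:entropy} and~\ref{lem:decor} are versions of known links between hypercontractivity, entropy and maximal correlation~\cite{ag,nair}. Lemma~\ref{lem:iso} is a subspace version of Forster's isotropic position~\cite{forster,klm}. Obtaining a measure from the failure of a covering follows the duality proof of Frostman's lemma~\cite{mattila}, and choosing a scale by entropy is in the spirit of~\cite{hs}. Counting the tangent directions contained in a supporting hyperplane is familiar from neighborly embeddings of manifolds~\cite{kw}.

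\paragraph{Position of This Work.}
To our knowledge, no earlier published index of at most quadratic size saves more than $n^{O(1/d)}$ per exact query on inputs with $O(\log n)$-bit coordinates. The classical structures handle arbitrary real coordinates, whereas ours uses bounded precision. The new step is to show that tangent spaces control the difficulty of \emph{every} instance, although the keys need not lie on any smooth surface.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Top-$k$ Truncation}

We use a word RAM with $O(\log n)$-bit words. Fixed-point inputs are scaled to integers. The scores may be any positive multiple of $\ip q{k_i}$, since the temperature does not affect their order. Implicit constants may depend on every fixed parameter, except that constants inside exponents such as $\Omega(1/\sqrt{d\log d})$ are absolute.

Order the scores as $s_1\ge\dots\ge s_n$. Let $P=(p_i)$, and let $\widehat P$ be $P$ conditioned on the first $k$ indices. The tail-mass identity of~\cite{source} states that
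\begin{equation}\label{eq:tv}
\TV(P,\widehat P)=\sum_{i>k}p_i .
\end{equation}
Write $k_\varepsilon(q)$ for the least $k$ at which this is at most $\varepsilon$.

\subsection{Slack and Width}

For an integer threshold $\tau$, lift the keys and the query to
\[
x_i=(1,k_i),\qquad y=(2\tau+1,-2q)\qquad\text{in }\R^D .
\]
The \emph{slack} $\ip{x_i}y$ is an odd integer, and it is positive exactly when $\ip q{k_i}\le\tau$. For nonempty bounded sets $A,B\subset\R^D$, the \emph{width} of the rectangle $A\times B$ is
\[
w(A,B)=\sup_{x\in A,\,y\in B}|\ip xy| .
\]

\subsection{Standard Facts}

We write $H$ for entropy and $I$ for mutual information. The letter $W$ always denotes a random variable with finitely many values. We use the chain rule, data processing, lower semicontinuity of $I$ under weak convergence, and the inequality
\begin{equation}\label{eq:klevent}
\KL(\mu\Vert\nu)\ge\mu(E)\log\frac1{\nu(E)}-\log2
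\end{equation}
for every event $E$. A measure \emph{charges} a set if it gives that set positive mass. We cite two further results.

\paragraph{Measurable selection.}
The projection of a Borel subset of a product of Polish spaces is universally measurable, and the subset has a universally measurable section over it~\cite[Sections 18 and 21]{kechris}. After a change on a null set, the section is Borel.

\paragraph{Cuttings.}
Given a random hyperplane in $\R^j$ and $R\ge2$, one can subdivide $\R^j$ into $O_j(R^j)$ possibly unbounded simplices, such that the hyperplane meets the interior of each with probability at most $1/R$. For finite multisets this is the cutting lemma~\cite{cf}. For a general law, apply it with parameter $2R$ to a finite $1/(2R)$-approximation, which exists because the relevant ranges have finite VC dimension.

\subsection{Notation Summary}

\begin{center}
\begin{tabular}{ll}
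\toprule
Symbol & Meaning\\
\midrule
$D,\eta,\alpha$ & Parameters defined in \eqref{eq:params}\\
$x,\ y$ & Lifted key and lifted query\\
$w(A,B)$ & Largest absolute slack on $A\times B$\\
$\kappa$ & Small exponent attached to the width\\
$\pi$ & Joint law of a pair $(x,y)$ with zero slack\\
$L_x$ & Span of the queries paired with $x$\\
$T_x=L_x^\perp$ & Tangent space at $x$\\
$\Pi_U$ & Orthogonal projection onto a subspace $U$\\
\bottomrule
\end{tabular}
\end{center}

\section{Distribution-Level Theory of Tight Pairs}\label{sec:dist}

\subsection{Obstructions}

A recursive index makes progress on a rectangle in one of two ways. The rectangle may hold a large share of the nearly tight pairs relative to its size. Or it may have small width, which uses up some of the finitely many bits of precision. The next definition describes a limit in which neither kind of progress is available.

\begin{definition}
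An \emph{obstruction} in $\R^{D'}$ is a compactly supported law $\pi$ of a pair $(x,y)\in\R^{D'}\times\R^{D'}$ with the following properties.
\begin{itemize}
\item[(O1)] $\ip xy=0$ almost surely.
\item[(O2)] $\ip xy\ge0$ whenever $x$ and $y$ lie in the supports of the respective marginals.
\item[(O3)] There are probability measures $\mu,\nu$ and constants $C,\kappa>0$ such that, for all nonempty bounded Borel sets $A,B$,
\[
\pi(A\times B)\le C\,\bigl(\mu(A)\nu(B)\bigr)^{1-\eta}\,w(A,B)^{\kappa}.
\]
\end{itemize}
\end{definition}

\begin{theorem}[No obstruction]\label{thm:none}
If $D\ge50$ and $\eta$ is given by \eqref{eq:params}, there is no obstruction in any dimension $D'\le D$.
\end{theorem}

\paragraph{Interpretation.}
Imagine keys on a smooth surface of dimension $r$. If $r$ is small, we can partition the surface and save a factor $n^{1/r}$. If $r$ is large, a supporting hyperplane through a key contains the whole tangent space there. Each contact then imposes $r$ linear conditions, so about $d/r$ contacts determine the query. The two regimes meet at $r\approx\sqrt d$. Section~\ref{sec:geometry} proves both halves without assuming smoothness.

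\subsection{Entropy and Correlation Bounds}

A \emph{restriction} of $\pi$ is a probability measure with bounded density with respect to $\pi$. Conditioning on an event of positive probability gives a restriction, even if the event uses extra randomness. A restriction of an obstruction is again an obstruction, with the same $\kappa$. Put $\kappa'=(1+\alpha)\kappa$.

\begin{lemma}[Entropy form]\label{lem:entropy}
For every obstruction there is a constant $C$ with the following property. If $W$ is jointly distributed with $(x,y)$, and $(x,y)\in A_W\times B_W$ almost surely for some bounded Borel sets indexed by the values of $W$, then
\[
I(W;x)+I(W;y)+\kappa'\,\E\log\frac1{w(A_W,B_W)}\le(1+\alpha)\,I(W;x,y)+C .
\]
\end{lemma}

Taking the sets to be the supports of the marginals absorbs the width term into $C$. In particular,
\begin{equation}\label{eq:sdpi}
I(W;x)\le\alpha H(W)+C\qquad\text{whenever $W$ is a function of $y$.}
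\end{equation}

\begin{lemma}[Decorrelation]\label{lem:decor}
Let $K_0,\zeta>0$. Every obstruction has a restriction under which all mean-zero functions $f(x),g(y)$ bounded by $K_0$ in absolute value satisfy
\[
|\E fg|\le\alpha\,(\E f^2+\E g^2)+\zeta .
\]
\end{lemma}

\subsection{Normalizing Random Subspaces}

\begin{lemma}[Minimal spans]\label{lem:span}
Let $z$ be one of $x,y$, and let $S$ be a subspace that is a Borel function of the other. After a restriction, there is a Borel family of subspaces $U_z$ of constant dimension such that $S\subseteq U_z$ almost surely and, for almost every $z$,
\[
\Pr[S\subseteq U'\mid z]=0\qquad\text{for every proper subspace $U'$ of $U_z$.}
\]
These properties persist under further restrictions.
\end{lemma}

\begin{lemma}[Isotropic position]\label{lem:iso}
Let $S$ be a random subspace of a finite-dimensional real space $F$, with $\dim S=\lambda\dim F>0$. Suppose that every subspace $0\ne U\subsetneq F$ satisfies $\dim(S\cap U)<\lambda\dim U$ almost surely. Then $F$ has an inner product for which $\E\Pi_S=\lambda\,\mathrm{Id}$.
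\end{lemma}

\noindent\emph{The four lemmas are proved in Appendix~\ref{app}.}

\section{Geometry of the Tangent Spaces}\label{sec:geometry}

\subsection{A Lower Bound on the Tangent Dimension}

This is the only place where the sign condition (O2) is used.

\begin{proposition}[Tangent spaces are large]\label{prop:large}
Let $\pi$ be an obstruction in $\R^{D'}$, and let $L_x$ be a Borel family of subspaces of codimension $r$. Suppose that $y\in L_x$ almost surely, and that for almost every $x$ the conditional law of $y$ charges no proper subspace of $L_x$. Then $r>1/\alpha$.
\end{proposition}

\begin{proof}
\textbf{Step 1: coordinates.}
By (O3), both $x$ and $y$ are nonzero almost surely. The conditional law of $y$ spans $L_x$, so (O1) gives $x\in T_x:=L_x^\perp$. Hence $r\ge1$ and $m:=D'-r\ge1$.

Permute the coordinates and condition on a suitable event depending only on $x$. We may then assume that $T_x$ is the graph of a linear map $J_x:\R^r\to\R^m$ of uniformly bounded norm. Thus
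\[
x=(u_x,J_xu_x),\qquad y=(-J_x^\top\ell,\ \ell).
\]
Let $\rho_x$ be the conditional law of $\ell$ given $x$. It charges no proper subspace of $\R^m$. After discarding a null set of keys, (O2) says that
\begin{equation}\label{eq:convex}
\ip{x'}{(-J_x^\top\ell,\ell)}=\ip\ell{(J_{x'}-J_x)u_{x'}}\ge0
\qquad\text{for all $x,x'$ and all $\ell\in\operatorname{supp}\rho_x$.}
\end{equation}
For a Borel set $A$ of keys, define
\[
\Delta(A)=\sup_{x,x'\in A}\|(J_{x'}-J_x)u_{x'}\|<\infty .
\]
Since $\ell$ is bounded, the event $x\in A$ confines $y$ to a compact set $B$ with $w(A,B)=O(\Delta(A))$. In particular, $\Delta(A)>0$ whenever $A$ has positive probability.

\textbf{Step 2: choosing where to zoom.}
For a set $A$ of positive probability, condition on $x\in A$ and put
\[
\Gamma(A)=\sup_W\Bigl[I(W;y)-\alpha H(W)+\kappa'\,\E\log\frac{\Delta(A)}{\Delta(A_W)}\Bigr].
\]
Here $W$ ranges over finite Borel partitions of $A$, and $A_W$ is the part containing $x$. Lemma~\ref{lem:entropy} shows that $\Gamma(A)$ is finite.

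By the chain rule, refining a partition adds to the bracket the average of the brackets inside its parts. Consequently, a partition within $1/j$ of the supremum has a part $A'$ of positive probability with $\Gamma(A')\le1/j$.

The random measure $\rho_x$ almost surely lies in the support of its own law. Fix such a value $\rho$, charging no proper subspace. For each $j$, the keys with $\rho_x$ within Prokhorov distance $1/j$ of $\rho$ have positive probability. Among them choose a set $A_j$ of positive probability with $\Gamma(A_j)\le1/j$.

\textbf{Step 3: the limit.}
Fix $x_0\in A_j$. Choose a basis $u_1,\dots,u_{r'}$ of the span of $\{u_x:x\in A_j\}$ from that set, with volume at least half the supremum. Let $u$ be the coordinate vector of $u_x$ in this basis. Cramer's rule gives $\|u\|_\infty\le2$. Let $J$ be the matrix with columns
\[
(J_x-J_{x_0})u_i/\Delta(A_j).
\]
Each column has norm at most $2$, by comparison with a key $x'$ having $u_{x'}=u_i$. For two keys $x,x'$, the rescaled data satisfy
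\[
(J'-J)u'=(J_{x'}-J_x)u_{x'}/\Delta(A_j).
\]
The vector $a=J^\top\ell$ is a function of $y$, because $\ell$ and $J_x^\top\ell$ are.

Pass to a subsequence along which $r'\le r$ is constant and the law of $(u,J,\ell,a)$ given $x\in A_j$ converges weakly. The limit satisfies $a=J^\top\ell$ and has four further properties.
\begin{itemize}
\item[(a)] The vector $\ell$ has law $\rho$ and is independent of $(u,J)$.
\item[(b)] If $(u,J)$ and $(u',J')$ are in the support and $\ell\in\operatorname{supp}\rho$, then $\ip\ell{(J-J')u}\ge0$.
\item[(c)] Every Borel function $W$ of $(u,J)$ satisfies $I(W;\ell,a)\le\alpha H(W)$.
\item[(d)] If $\mathcal F$ is compact and $(J-J')u=0$ for all $(u,J),(u',J')\in\mathcal F$, then $\mathcal F$ has probability zero.
\end{itemize}
Property (a) holds because $\rho_x\to\rho$ uniformly on $A_j$. For (b), apply \eqref{eq:convex} to two independent samples. This closed condition passes to the limit, and by (a) it holds on the product of the supports.

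For (c), first take a partition into continuity sets of the limit law. The bound $\Gamma(A_j)\le1/j$ gives (c) with error $1/j$, and lower semicontinuity removes the error. Any finite Borel partition can be approximated in probability by such partitions with the same number of parts, and both sides of (c) are continuous under this approximation.

For (d), fix $\theta\in(0,1)$ and an open neighborhood $\mathcal N$ of $\mathcal F$ on which $\|(J-J')u\|\le\theta$. The partition into $\mathcal N$ and its complement gives
\[
\kappa'\Pr[(u,J)\in\mathcal N\mid x\in A_j]\,\log(1/\theta)\le\alpha\log2+1/j .
\]
Let $j\to\infty$ and then $\theta\to0$.

\textbf{Step 4: the limit is a point--hyperplane problem.}
Let $F\subseteq\R^{r'}$ be a subspace of least dimension charged by $u$. By (d), $F\ne0$. Condition on $u\in F$. Now $u$ charges no proper subspace of $F$. Properties (a), (b) and (d) persist. Property (c) persists with an additive constant, as one sees by adding $\{u\notin F\}$ as one more part of the partition.

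Let $\mathcal J$ be the support of $J$, and consider the convex cone
\[
\mathcal C(\ell,a)=\{v\in F:\ \ip av\ge\ip\ell{J'v}\text{ for all }J'\in\mathcal J\}.
\]
By (b), it contains $u$ almost surely. We claim that it almost surely has empty interior in $F$.

Otherwise it contains some fixed open ball $O\subset F$ with positive probability, since $F$ has a countable base of balls. This event says that $\ell$ belongs to the convex cone
\[
\mathcal K_J=\{\ell:\ \ip\ell{(J-J')v}\ge0\text{ for all }J'\in\mathcal J,\ v\in O\}.
\]
By (a), $\rho(\mathcal K_J)>0$ for a set of $J$ of positive probability. Each such cone has nonempty interior, because $\rho$ charges no proper subspace. If the interiors of $\mathcal K_J$ and $\mathcal K_{J'}$ meet, then $\ip\ell{(J-J')v}$ vanishes on an open subset of $\R^m\times F$, and so $J|_F=J'|_F$. A family of disjoint nonempty open sets is countable. Hence $J|_F$ has an atom, which contradicts (d) and proves the claim.

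Thus $u$ lies on a linear hyperplane of $F$ chosen measurably from $(\ell,a)$. Since $u\ne0$, we have $\dim F\ge2$. Divide $u$ by its first coordinate in a basis of $F$. This gives a point of $\R^{\dim F-1}$ that charges no fixed affine hyperplane but lies on one determined by $(\ell,a)$.

Take a cutting with parameter $R$ for this random hyperplane, and let $W$ be the simplex whose interior contains the point. Then $H(W)\le(r-1)\log R+O(1)$. Given $W$, the pair $(\ell,a)$ lies in a set of probability at most $1/R$. So \eqref{eq:klevent} gives $I(W;\ell,a)\ge\log R-\log2$. Letting $R\to\infty$ in (c) yields $1\le\alpha(r-1)$.
\end{proof}

\subsection{An Upper Bound on the Tangent Dimension}

\begin{proposition}[Tangent spaces are small]\label{prop:small}
Let $D\ge50$, and let $\pi$ be an obstruction in $\R^{D'}$, $D'\le D$, under which $y$ charges no proper subspace. Let $T_x$ be a Borel family of $r$-dimensional subspaces with $y\perp T_x$ almost surely. Then $r<1/\alpha$.
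\end{proposition}

\begin{proof}
Suppose that $r\ge1/\alpha$. We show that a few keys determine a non-atomic function of the query, and that this contradicts \eqref{eq:sdpi}.

\textbf{Step 1: normalization.}
Consider pairs of a nonzero subspace $F$ and an integer $r'$ such that $\Pr[\dim(T_x\cap F)\ge r']>0$. Choose one maximizing $\lambda=r'/\dim F$, and among those minimizing $\dim F$. Then
\begin{equation}\label{eq:lambda}
1\ge\lambda\ge r/D\ge1/(\alpha D).
\end{equation}
Condition on this event and put $S=T_x\cap F$. The choice of $F$ ensures that $\dim S=r'$ almost surely, and that the hypothesis of Lemma~\ref{lem:iso} holds under every further restriction.

Apply Lemma~\ref{lem:span} to $S$ with $z=y$, and write $U=U_y$ and $e=\dim U\ge1$. Since $S\subseteq F\cap y^\perp$, minimality gives $U\subseteq F\cap y^\perp$. Thus $U$ has no atoms, because an atom would put $y$ in a fixed proper subspace with positive probability.

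Set $c=(4\alpha/\lambda)^{1/2}$. Apply Lemma~\ref{lem:decor} with $K_0=2\max(c,1/c)$ and $\zeta=\alpha^2/D$. Finally, use Lemma~\ref{lem:iso} to choose an inner product on $F$ with $\E\Pi_S=\lambda\,\mathrm{Id}$. All projections and complements below are taken in $F$ with this inner product.

\textbf{Step 2: few samples span $U$.}
Given $U$, draw $S_1,S_2,\dots$ independently from the conditional law of $S$. Put
\[
G_i=(S_1+\dots+S_i)^\perp,\qquad m_i=\E\dim G_i,\qquad M_i=\E[\Pi_{G_i}\mid U].
\]
The drop $\dim G_i-\dim G_{i+1}$ is the rank of $\Pi_{G_i}\Pi_{S_{i+1}}$, which is at least its trace. Conditional independence therefore gives
\[
m_i-m_{i+1}\ \ge\ \E\tr(\Pi_SM_i)\ =\ \lambda m_i+\E\tr\bigl[(\Pi_S-\lambda\,\mathrm{Id})(M_i-\E M_i)\bigr].
\]
The first factor in the last term is a function of $x$, with mean squared Frobenius norm at most $\lambda D$. The second is a function of $y$, with mean squared Frobenius norm at most $m_i$. Multiply the first by $c$, divide the second by $c$, and apply Lemma~\ref{lem:decor} entry by entry. The last term has absolute value at most
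\[
\alpha\bigl(c^2\lambda D+m_i/c^2\bigr)+D^2\zeta=5\alpha^2D+\lambda m_i/4 .
\]
Hence $m_{i+1}\le(1-3\lambda/4)m_i+5\alpha^2D$. At $i_0=\lceil\frac4{3\lambda}\log D\rceil$, this recurrence and \eqref{eq:lambda} give
\[
m_{i_0}\le1+7\alpha^3D^2 .
\]
With probability at least $1/2$, we have $\dim G_{i_0}\le2m_{i_0}$. By Lemma~\ref{lem:span}, each further sample almost surely enlarges the span until it equals $U$. So for $t=i_0+\lfloor2+14\alpha^3D^2\rfloor$,
\begin{equation}\label{eq:spans}
\Pr[S_1+\dots+S_t=U]\ge\tfrac12 .
\end{equation}
Our choice of $\alpha$, together with $D\ge50$, gives
\begin{equation}\label{eq:at}
\alpha t\le\tfrac43\alpha^2D\log D+14\alpha^4D^2+3\alpha
=\frac4{27}+\frac{14}{81\log^2D}+\frac1{\sqrt{D\log D}}<\frac14 .
\end{equation}

\textbf{Step 3: passing to finite resolution.}
For $\theta>0$, let $\mathcal O$ be the open set of $t$-tuples of $r'$-dimensional subspaces for which the $e$-th largest eigenvalue of $\sum_i\Pi_{S_i}$ exceeds $\theta$. By \eqref{eq:spans}, we can fix $\theta$ so that $\mathcal O$ has probability at least $2/5$.

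Partition the values of $U$ according to dyadic cubes of side $\sigma$ in the entries of $\Pi_U$. For a part $B$ of probability $p_B>0$, let $Q_B$ be the law of $S$ given $U\in B$. Let $Q$ be the unconditional law of $S$.

By martingale convergence, the law $Q_B$ of the part containing $U$ almost surely converges weakly to the law of $S$ given $U$ as $\sigma\to0$. Since $\mathcal O$ is open, Fatou's lemma gives $\sum_Bp_BQ_B^{\otimes t}(\mathcal O)\ge1/3$ for all small $\sigma$. Call $B$ \emph{good} if $Q_B^{\otimes t}(\mathcal O)\ge1/4$. The good parts have total probability at least $1/9$.

Choose $U_B\in B$, and define, using the operator norm,
\[
E_B=\bigl\{(S_i)\in\mathcal O:\ \|(\mathrm{Id}-\Pi_{U_B})\Pi_{S_i}\|\le D\sigma\text{ for all }i\bigr\}.
\]
Because $S\subseteq U$, every good part has $Q_B^{\otimes t}(E_B)\ge1/4$.

For a tuple in $\mathcal O$, let $U^*$ be the span of $e$ leading eigenvectors of $\sum_i\Pi_{S_i}$. If the tuple lies in $E_B$, then
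\[
\|\Pi_{U_B}-\Pi_{U^*}\|=\|(\mathrm{Id}-\Pi_{U_B})\Pi_{U^*}\|\le tD\sigma/\theta ,
\]
where the equality uses $\dim U_B=\dim U^*$. Each tuple therefore lies in at most $C_1$ of the sets $E_B$, with $C_1$ independent of $\sigma$. The numbers $e_B=Q^{\otimes t}(E_B)$ thus have sum at most $C_1$.

\textbf{Step 4: counting information.}
Let $W$ record the part containing $U$ if it is good, and take one extra value otherwise. Let $h=\sum_{B\text{ good}}p_B\log(1/p_B)$, so that $H(W)\le h+1$. For a good part, \eqref{eq:klevent} gives
\[
t\,\KL(Q_B\Vert Q)\ge\tfrac14\log(1/e_B)-\log2 .
\]
Also $\sum_{B\text{ good}}p_B\log(e_B/p_B)\le\sum_Be_B\le C_1$. Therefore
\[
I(W;x)\ge\sum_{B\text{ good}}p_B\KL(Q_B\Vert Q)\ge\frac{h-C_1}{4t}-\log2 .
\]
Since $W$ is a function of $y$, \eqref{eq:sdpi} and \eqref{eq:at} show that $h$ stays bounded as $\sigma\to0$. But $U$ has no atoms, so $\max_Bp_B\to0$ and $h\ge\frac19\log(1/\max_Bp_B)\to\infty$. This is a contradiction.
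\end{proof}

\subsection{Combining the Two Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Suppose that an obstruction exists. Condition on $y$ lying in a subspace of least dimension that it charges, and project $x,\mu,\nu$ orthogonally onto that subspace. Inner products are unchanged, so this is an obstruction in which $y$ charges no proper subspace.

Apply Lemma~\ref{lem:span} with $z=x$ and $S=\R y$, obtaining subspaces $L_x$. Proposition~\ref{prop:large} gives $\dim L_x^\perp>1/\alpha$. Proposition~\ref{prop:small} gives $\dim L_x^\perp<1/\alpha$.
\end{proof}

\section{A Finite Covering Certificate}\label{sec:cover}

Fix $\kappa\in(0,1]$. For an integer $N\ge1$, let $\theta=2D/N$ and $\beta_0=\frac14(4N+1)^{-2D}$. Let $X$ be a nonempty subset of $N^{-1}\Z^D\cap[-2,2]^D$, with a probability measure $\mu$. Define the admissible queries and the nearly tight pairs by
\begin{align*}
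Y&=\{y\in N^{-1}\Z^D\cap[-1,1]^D:\ \ip xy\ge-\theta\text{ for all }x\in X\},\\
Z&=\{(x,y)\in X\times Y:\ \ip xy\le\theta\}.
\end{align*}
A \emph{piece} is a triple $(A,B,\beta)$, where $A\subseteq X$ and $B\subseteq Y$ are nonempty and $\beta\in[\beta_0,1]$ is a power of two. It covers the pairs in $A\times B$. With $\omega(A,B)=\theta+w(A,B)$, its cost for $y\in Y$ is
\[
\cost_y(A,B,\beta)=\omega(A,B)^\kappa\Bigl(\beta^{1-\eta}+\mathbf 1_{\{y\in B\}}\,\mu(A)\,\beta^{-\eta}\Bigr).
\]
The first summand will control the size of the index, and the second the number of keys scored.

\begin{lemma}[Covering rule]\label{lem:cover}
Let $D\ge50$. There is $N=N(D,\kappa)$ such that, for every $X$ and $\mu$, some set of pieces covers $Z$ and has total cost at most $1/4$ for every $y\in Y$.
\end{lemma}

\begin{proof}
Suppose that there is a counterexample for every $N$. Its set $Z$ is nonempty. We construct an obstruction.

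\textbf{Step 1: fractional covers are expensive.}
Give the pieces nonnegative weights $z_i$ so that each pair in $Z$ is covered with total weight at least $1$. Let $T>0$ be the minimum of $\max_y\sum_iz_i\cost_y(i)$, and take optimal weights.

The cost of a piece is the same for all $y\in B$ and smaller for other $y$. Delete the pieces for which this cost exceeds $2T$. Each pair loses weight at most $1/2$. Put $\Lambda=\log(4|X||Y|)$, and keep each remaining piece independently with probability $\min(1,2\Lambda z_i)$.

A given pair is uncovered with probability at most $e^{-\Lambda}$. For a given $y$, the total cost divided by $2T$ is a sum of independent $[0,1]$ variables with mean at most $\Lambda$. By the Chernoff bound, it exceeds $6\Lambda$ with probability at most $e^{-\Lambda}$. A union bound yields a cover with all costs at most $12\Lambda T$. Hence
\[
T\ge1/(48\Lambda)=\Omega(1/\log N).
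\]

\textbf{Step 2: duality.}
Linear programming duality gives a probability measure $\nu$ on $Y$ and a measure $\pi$ on $Z$ of mass $T$ such that every piece satisfies
\[
\pi(A\times B)\le\omega(A,B)^\kappa\bigl(\beta^{1-\eta}+\mu(A)\nu(B)\beta^{-\eta}\bigr).
\]
Let $\mu',\nu'$ be the averages of $\mu,\nu$ with the uniform measures on $X,Y$. Then $s=\mu'(A)\nu'(B)$ lies in $[\beta_0,1]$, and $\mu(A)\nu(B)\le4s$. Taking $\beta\in[s,2s)$ gives
\begin{equation}\label{eq:dual}
\pi(A\times B)\le6\bigl(\mu'(A)\nu'(B)\bigr)^{1-\eta}\omega(A,B)^\kappa .
\end{equation}

\textbf{Step 3: an extremal rectangle.}
Choose nonempty $A^*,B^*$ maximizing
\[
\frac{\pi(A\times B)}{(\mu'(A)\nu'(B))^{1-\eta}\,\omega(A,B)^{\kappa/2}},
\]
and write $\omega^*=\omega(A^*,B^*)$. Testing $X\times Y$ shows that the maximum is $\Omega(T)$. By \eqref{eq:dual}, it is at most $6(\omega^*)^{\kappa/2}$. Thus $\omega^*=\Omega((\log N)^{-2/\kappa})$, and $\theta_N:=\theta/\omega^*\to0$.

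Restrict $\pi,\mu',\nu'$ to $A^*\times B^*$, $A^*$ and $B^*$, and normalize them to probability measures. Choose a basis $b_1,b_2,\dots$ of $\operatorname{span}A^*$ from $A^*$ with maximum volume. Replace each $x$ by its coordinates in this basis and each $y$ by $(\ip{b_i}y/\omega^*)_i$, padding with zeros. Both vectors now lie in $[-1,1]^D$, and inner products have been divided by $\omega^*$.

Call the resulting measures $\pi_N,\mu_N,\nu_N$. By maximality, all nonempty bounded Borel sets satisfy
\[
\pi_N(A\times B)\le\bigl(\mu_N(A)\nu_N(B)\bigr)^{1-\eta}\bigl(\theta_N+w(A,B)\bigr)^{\kappa/2}.
\]
Moreover, $|\ip xy|\le\theta_N$ under $\pi_N$, and $\ip xy\ge-\theta_N$ under the product of its marginals.

\textbf{Step 4: the limit.}
Take a subsequence along which all three measures converge weakly. The limit satisfies (O1) and (O2). For compact $A,B$, apply the last display to open neighborhoods, pass to the limit with the portmanteau theorem, and shrink the neighborhoods. This gives (O3) with width exponent $\kappa/2$. Inner regularity extends it to bounded Borel sets. The limit is an obstruction, contrary to Theorem~\ref{thm:none}.
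\end{proof}

\section{Certifying Selection Algorithms}\label{sec:alg}

\subsection{Zoom-Search: Certifying a Threshold}

\paragraph{Intuition.}
Each node looks at its keys on a grid of constant size, in coordinates adapted to those keys. A grid cell with clearly positive slack is discarded. A cell with clearly negative slack shows that the threshold is exceeded. Lemma~\ref{lem:cover} distributes the remaining cells among the children.

\paragraph{Construction.}
Consider a block of $m\le n$ keys. Let $M=O(n^{2b})$ be an integer bounding all absolute slacks for thresholds $|\tau|\le dn^{2b}$. A node $v$ stores a nonempty multiset $A_v$ of lifted keys and two numbers $\beta_v,w_v$. The root holds all the keys and has $\beta_v=1$ and $w_v=M$. The node is a leaf if $\beta_v\le m^{-\gamma}$.

At any other node, choose a basis $b_1,b_2,\dots$ of $\operatorname{span}A_v$ from $A_v$ in which all keys have coordinates in $[-2,2]$. This is a barycentric spanner~\cite{ak}. To find it, start from any basis and swap in a key whenever one of its coordinates exceeds $2$ in absolute value. Each swap at least doubles the volume. The squared volume is a positive integer of size $n^{O(1)}$, so there are $O(\log n)$ swaps.

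Pad the coordinates with zeros and round them to the nearest points of $N^{-1}\Z^D$. Let $X_v$ be the set of occupied grid points, and let $\mu_v$ be their empirical distribution. Find a cover as in Lemma~\ref{lem:cover} with total costs at most $1/2$, taking the empty cover if $Z$ is empty. There are constantly many candidates. The margin between $1/4$ and $1/2$ lets us test them in constant precision.

Each piece $(A,B,\beta)$ defines a child. It holds the keys that round into $A$, and its two numbers are $\beta_v\beta$ and $w_v\,\omega(A,B)$. We omit the child if the latter is below $1$.

\begin{algorithm}[h]
\caption{Zoom-Search$(v,y)$}\label{alg:zoom}
\begin{algorithmic}[1]
\If{$v$ is a leaf}
  \State score its keys; if one has negative slack, halt with \textsc{exceeded}
\Else
  \State $\bar y\gets$ the vector $(\ip{b_i}y/w_v)_i$, padded and rounded to the grid
  \If{$\ip{\bar x}{\bar y}<-\theta$ for some $\bar x\in X_v$}
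     \State halt with \textsc{exceeded}
  \EndIf
  \State call Zoom-Search on each child whose piece $(A,B,\beta)$ has $\bar y\in B$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness and cost of Zoom-Search]\label{thm:zoom}
Started at the root, Algorithm~\ref{alg:zoom} reports \textsc{exceeded} if and only if some key of the block has $\ip q{k_i}>\tau$. It takes time $O(m^{1-\gamma\eta}M^\kappa)$. The tree has $O(m^{\gamma(1-\eta)}M^\kappa)$ nodes and is built in time $O(m\log n)$ per node.
\end{theorem}

\begin{proof}
We maintain the invariant that $|\ip xy|\le w_v$ for all $x\in A_v$ at every visited node. It holds at the root. It implies that the query coordinates lie in $[-1,1]$, so rounding gives
\[
\bigl|\ip xy/w_v-\ip{\bar x}{\bar y}\bigr|\le\frac{3D}{2N}<\theta .
\]
The definition of $\omega$ now gives the invariant at each child that is called. An omitted child is never called, because slacks are odd integers and the invariant cannot hold with $w_v<1$.

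The rounding bound shows that each report of \textsc{exceeded} is correct. Conversely, suppose that a visited internal node holds a key of negative slack and does not halt. Then $(\bar x,\bar y)\in Z$, so that key is passed to a called child. The algorithm therefore halts, at the latest, when the key reaches a leaf.

For the costs, define two potentials:
\[
\Phi_v=\beta_v^{1-\eta}(w_v/M)^\kappa,\qquad
\Psi_v=\frac{|A_v|}m\,\beta_v^{-\eta}(w_v/M)^\kappa .
\]
Both equal $1$ at the root. The cover ensures that the children of $v$ have total $\Phi$ at most $\Phi_v/2$, and that its called children have total $\Psi$ at most $\Psi_v/2$. So $\Phi$ sums to at most $2$ over the tree, and $\Psi$ sums to at most $2$ over the visited nodes.

Every node has $\beta_v\ge\beta_0m^{-\gamma}$ and $w_v\ge1$. This gives the bound on the number of nodes. It also gives depth $O(\log n)$, so all stored rationals have $O(\log n)$ bits.

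A leaf has $\beta_v\le m^{-\gamma}$, hence $|A_v|\le\Psi_v\,m^{1-\gamma\eta}M^\kappa$. A query therefore scores at most $2m^{1-\gamma\eta}M^\kappa$ keys at leaves. It spends constant time at each internal node, and $\gamma(1-\eta)\le1-\gamma\eta$ because $\gamma\le1$.
\end{proof}

\subsection{Exact Top-$k$ Selection}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\kappa$ so small that $M^\kappa\log^2n=O(n^{\min(\xi,\delta)})$. Build a tree for each dyadic interval of key positions as soon as that interval is complete. By Theorem~\ref{thm:zoom}, the total time and space are
\[
O\bigl(n^{1+\gamma-\delta}M^\kappa\log^2n\bigr)=O(n^{1+\gamma}).
\]
Binary search on $\tau$ finds the exact maximum in a block of size $m$ in time $O(m^{1-\delta}M^\kappa\log n)$.

To answer a query, split the current prefix into dyadic blocks of distinct sizes, and put them in a heap ordered by their maxima. Repeat the following $k$ times. Remove the best block and descend through its dyadic halves to a maximizing key, putting the unused half in the heap at each step. Report that key. The heap always partitions the unreported keys, so the output is correct.

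We compute the maximum of each block at most once, and we touch at most $\min(n/m,3k)$ blocks of size $m$. Since
\[
\min(n/m,3k)\,m^{1-\delta}\le n^{1-\delta}(3k)^\delta ,
\]
summing over the $O(\log n)$ sizes proves the time bound. The heap operations add only $O(k\log^2n)$.
\end{proof}

\subsection{Consequences for Attention}

Retrieving $k+1$ keys gives the boundary gap $s_k-s_{k+1}$ exactly. So the gap certificate of~\cite{source} can be evaluated within the time of Theorem~\ref{thm:main} on every input. The truncation size can also be chosen adaptively.

\begin{corollary}[Certified truncation]\label{cor:tv}
For every query $q$ and $\varepsilon\in(0,1)$, let $k^*=k_{\varepsilon/(4n)}(q)$. The index deterministically returns a truncation to at most $2k^*$ keys with $\TV(P,\widehat P)\le\varepsilon$, in time $O(n^{1+\xi}(k^*/n)^\delta)$.
\end{corollary}

\begin{proof}
Retrieve the top $j$ keys for $j=1,2,4,\dots$, capped at $n$. Stop once
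\[
(n-j)e^{s_j}\le\varepsilon\sum_{i\le j}e^{s_i}
\]
has been verified. By \eqref{eq:tv}, this certifies the error. If $j>k^*$, then $p_j\le\varepsilon/(4n)$ and $\sum_{i\le j}p_i\ge1/2$. The test then holds with a factor of two to spare, so constant relative precision suffices to verify it. The retrieval costs form a geometric series.
\end{proof}

Diffuse rows have no short truncation. For them we use the known estimator that combines an exact head with a uniform sample of the tail~\cite{mle}.

\begin{corollary}[Arbitrary rows]\label{cor:dense}
Suppose that the values have fixed dimension and entries in $[-1,1]$. For every query and temperature, $\Attn(q,K,V)$ can be approximated within $n^{-1/4}$ in each coordinate, with probability $1-n^{-10}$, in time $O(n^{1-\delta/4+\xi})$.
\end{corollary}

\begin{proof}
Sum the top $k=\lceil n^{3/4}\rceil$ terms of the numerator and denominator directly. Estimate both tails from $O(n^{3/4}\log n)$ uniform indices. Every tail key has $p_i\le1/k$. After division by the true denominator, each one-sample estimate therefore has absolute value and second moment at most $n/k\le n^{1/4}$. By Bernstein's inequality, all normalized errors are at most $n^{-1/4}/4$ with the required probability. Taking the ratio proves the claim.
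\end{proof}

\section{A Lower Bound for Cell-Based Certificates}\label{sec:lower}

A \emph{cell index of complexity $C$} is a family of convex polytopes in $\R^D$, each with at most $C$ vertices. A \emph{certificate} for a lifted query $y$ consists of some cells on which $\ip\cdot y\ge0$, together with all keys outside those cells. Its size is the total number of cells and keys listed. The work of finding it is not counted.

Zoom-Search belongs to this model. Its cells are the grid boxes of its nodes, which have at most $2^D$ vertices. When no key exceeds the threshold, the discarded boxes and the keys scored at leaves form a certificate. The following bound uses Erickson's squaring construction~\cite{erickson}.

\begin{theorem}[The square root is necessary]\label{thm:lower}
Fix $d\ge400$ and an integer $C\ge1$. Put $j=\lfloor\sqrt d\rfloor-1$ and $g=\lfloor j/6\rfloor$. For infinitely many $n$, there are $n$ integer keys with entries $O(n^2)$ that have the following property. For every cell index of complexity $C$ with $O(n^2)$ cells, some integer query with entries $O(n^2)$ has maximum inner product $0$, and every certificate for it at $\tau=0$ has size
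\[
\Omega\bigl(n^{1-2/g}/\log^{C+1}n\bigr).
\]
\end{theorem}

\begin{proof}
Let $n=L^g$ for a large integer $L$. Draw $n$ independent uniform points $(p,z)$ from the grid $[L]^{j-1}\times[jL^2]$. Consider the $L^{j+1}\ge n^6$ hyperplanes
\[
z=\ip ap+a_0,\qquad a\in[L]^{j-1},\quad a_0\in[L^2].
\]
Each contains a $1/(jL^2)$ fraction of the grid. Since $g\ge3$, with high probability each contains $\Omega(n^{1-2/g})$ sample points.

An $s$-dimensional flat inside one of these hyperplanes contains at most $L^s$ grid points and lies in at most $L^{j-1-s}$ of the hyperplanes. If $s\le j-g$, its expected number of sample points is at most $1$. Only polynomially many flats are spanned by grid points, so with high probability all these low-dimensional flats contain at most $C_2\log n$ sample points, for a constant $C_2$. Fix a sample with both properties. Any set of more than $C_2\log n$ sample points then lies in at most $n$ of the hyperplanes.

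Use the keys $(1,p,z)^{\otimes2}$ and the queries $-C\,(a_0,a,-1)^{\otimes2}$, padded to dimension $d$. At $\tau=0$ the slack is
\[
1+2C\bigl(\ip ap+a_0-z\bigr)^2 .
\]
It equals $1$ for an incident pair and exceeds $C$ otherwise.

In each cell, express every lifted key it contains as a convex combination $\sum_it_ic_i$ of the vertices $c_i$. Suppose that $\ip\cdot y\ge0$ on the cell. Then a key is incident to the query exactly when $t_i\ip{c_i}y\le1$ for all $i$. This is an orthant condition on $(t_i)$. A $C$-dimensional range tree has $O(n\log^Cn)$ canonical subsets and expresses the keys in each orthant as a union of $O(\log^Cn)$ of them.

Over all cells there are $O(n^3\log^Cn)$ canonical subsets. Hence only $O(n^4\log^Cn)$ hyperplanes contain a canonical subset with more than $C_2\log n$ points. Choose any other hyperplane. Every cell usable for its query contains $O(\log^{C+1}n)$ incident keys, and a certificate must account for all $\Omega(n^{1-2/g})$ of them.
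\end{proof}

\section{Conclusion and Outlook}

For inputs with $O(\log n)$-bit coordinates and a quadratic budget of polyhedral cells, the best saving in the query exponent lies between
\[
\Omega\bigl(1/\sqrt{d\log d}\bigr)\qquad\text{and}\qquad O\bigl(1/\sqrt d\bigr).
\]
The first is achieved by a deterministic index that supports exact Top-$k$ retrieval during decoding. So the face count of polytopes, which gives the classical exponent $\lfloor d/2\rfloor$, does not determine the cost of certification.

Three questions remain. The factor $\sqrt{\log d}$ comes from Step~2 of Proposition~\ref{prop:small}, and we do not know whether it is needed. We also do not know whether the result holds for arbitrary real coordinates. Finally, our covers overlap, which is harmless for retrieval but prevents exact summation. Disjoint covers might give deterministic high-precision outputs for diffuse rows with the same exponent.

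\section*{Broader Impact and Limitations}

The result concerns what certification can achieve in principle, and it does not provide a practical attention kernel. The grid size $N(D,\kappa)$ comes from compactness, and we have no explicit bound on it. The algorithm can still be run without knowing it, by trying $N=1,2,\dots$ at each node. With our unoptimized constants and $\gamma=1$, the exponent improves on the classical one only from about $d=5000$. The lower bound applies to polyhedral certificates and not to all algorithms. For diffuse rows, our guarantee is randomized and has error $n^{-1/4}$.

\appendix
\section{Proofs of the Auxiliary Lemmas}\label{app}

\subsection{Entropy Form (Lemma~\ref{lem:entropy})}

Put $p=1+\alpha$, so that $p(1-\eta)>1$. Let $f,g\ge0$ vanish outside $A,B$ and satisfy $\int f^p\,d\mu\le1$ and $\int g^p\,d\nu\le1$. The layer-cake formula, (O3) and Markov's inequality give
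\[
\int fg\,d\pi\le C\,w(A,B)^\kappa\Bigl(\int_0^\infty\min(1,s^{-p})^{1-\eta}\,ds\Bigr)^2=C'\,w(A,B)^\kappa .
\]
Let $\pi'$ be a restriction of $\pi$ carried by $A\times B$. By (O3), its marginals $\mu',\nu'$ are absolutely continuous with respect to $\mu,\nu$. Take $f=\mathbf 1_A(d\mu'/d\mu)^{1/p}$ and $g=\mathbf 1_B(d\nu'/d\nu)^{1/p}$. Jensen's inequality gives
\[
\frac{\KL(\mu'\Vert\mu)+\KL(\nu'\Vert\nu)}p=\E_{\pi'}\log(fg)
\le\KL(\pi'\Vert\pi)+\log C'+\kappa\log w(A,B).
\]
Apply this to the conditional laws given $W$ and average. The two divergences on the left average to at least $I(W;x)$ and $I(W;y)$. The one on the right averages to $I(W;x,y)$. Multiplying by $p$ proves the lemma.\qed

\subsection{Decorrelation (Lemma~\ref{lem:decor})}

Define
\[
\gain(W)=I(W;x)+I(W;y)-(1+\alpha)I(W;x,y).
\]
Its supremum is finite by Lemma~\ref{lem:entropy}. By the chain rule, $\gain(W,W')$ equals $\gain(W)$ plus the average gain of $W'$ conditional on $W$. Given $\zeta'>0$, choose $W$ within $\zeta'$ of the supremum. Conditional on some value of $W$, every gain is then at most $\zeta'$. We use this restriction.

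For $0<s\le1/(2K_0)$, let $W'\in\{\pm1\}$ have conditional mean $s(f(x)+g(y))$ given $(x,y)$. Its unconditional law is uniform. A sign with mean $t$ has divergence between $t^2/2$ and $t^2/2+t^4$ from the uniform sign. Therefore
\begin{align*}
I(W';x)&\ge\tfrac{s^2}2\,\E\bigl(f+\E[g\mid x]\bigr)^2\ge\tfrac{s^2}2\,(\E f^2+2\E fg),\\
I(W';y)&\ge\tfrac{s^2}2\,(\E g^2+2\E fg),\\
I(W';x,y)&\le\tfrac{s^2}2\,\E(f+g)^2+16K_0^4s^4 .
\end{align*}
Since $\gain(W')\le\zeta'$, we obtain
\[
(1-\alpha)\E fg\le\tfrac\alpha2(\E f^2+\E g^2)+32K_0^4s^2+\zeta'/s^2 .
\]
Choose $s$ and then $\zeta'$, depending only on $K_0$ and $\zeta$, so that the last two terms sum to at most $\zeta/2$. Use $\alpha\le1/2$, and apply the result to both $g$ and $-g$.\qed

\subsection{Minimal Spans (Lemma~\ref{lem:span})}

For each $e$, the set of pairs $(z,U)$ with $\dim U=e$ and $\Pr[S\subseteq U\mid z]>0$ is Borel. Take the least $e$ for which its projection to $z$ has positive probability, and choose a measurable section $U_z$. Condition on the event that $z$ is in this projection and $S\subseteq U_z$.

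By minimality, for almost every $z$ no subspace of smaller dimension contains $S$ with positive conditional probability. Under any restriction, almost every conditional law is absolutely continuous with respect to the original one. So the stated properties hold and persist.\qed

\subsection{Isotropic Position (Lemma~\ref{lem:iso})}

Fix any inner product on $F$. Let $f=\dim F$ and $r=\lambda f$, and let the columns of $B_S$ be an orthonormal basis of $S$. For traceless symmetric $G$, put
\[
\varphi(G)=\E\log\det(B_S^\top e^GB_S).
\]
This function is continuous, and $\varphi(0)=0$.

Let $G\ne0$ have eigenvalues $g_1\ge\dots\ge g_f$, and work in an eigenbasis. The Cauchy--Binet formula gives
\[
\det(B_S^\top e^{sG}B_S)=\sum_{|\mathcal I|=r}\det\bigl((B_S)_{\mathcal I}\bigr)^2\exp\Bigl(s\sum_{i\in\mathcal I}g_i\Bigr).
\]
Its logarithm is convex in $s$. Let $r_i$ be the rank of the first $i$ rows of $B_S$. The hypothesis, applied to the span of the last $f-i$ eigenvectors, gives $r_i>\lambda i$ almost surely for $0<i<f$. Choosing independent rows greedily shows that the limiting slope of the logarithm is
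\[
\sum_{i<f}(g_i-g_{i+1})r_i+g_fr>\lambda\sum_ig_i=0 .
\]
By bounded convergence, $\varphi$ is eventually positive along every ray. Convexity along rays, continuity and compactness of the unit sphere show that it is positive outside a bounded set. It therefore attains its minimum at some $G_0$.

Use $e^{G_0}$ as the new inner product. This changes the log-determinant objective by an additive constant, and the identity becomes a minimizer among forms of determinant one. Differentiating gives $\E\tr(G\Pi_S)=0$ for all traceless symmetric $G$. Thus $\E\Pi_S$ is a multiple of the identity, and its trace is $\lambda f$.\qed

\begin{thebibliography}{99}
\small
\bibitem{ae} P.~K. Agarwal and J. Erickson. Geometric range searching and its relatives. In \emph{Advances in Discrete and Computational Geometry}, AMS, 1999.
\bibitem{ag} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.}, 1976.
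\bibitem{as} J. Alman and Z. Song. Fast attention requires bounded entries. \emph{NeurIPS}, 2023.
\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{cf} B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica}, 1990.
\bibitem{clarkson} K.~L. Clarkson. A randomized algorithm for closest-point queries. \emph{SIAM J. Comput.}, 1988.
\bibitem{da} M. Dehghankar and A. Asudeh. Sparse attention as a range searching problem: Towards an inference-efficient index for KV cache. arXiv:2605.06763, 2026.
\bibitem{erickson} J. Erickson. Space-time tradeoffs for emptiness queries. \emph{SIAM J. Comput.}, 2000.
\bibitem{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{gupta} S. Gupta, B. Huang, B. Saha, Y. Xu and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.
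\bibitem{hs} M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. \emph{Ann. of Math.}, 2012.
\bibitem{hc} Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.
\bibitem{kw} G. Kalai and A. Wigderson. Neighborly embedded manifolds. \emph{Discrete Comput. Geom.}, 2008.
\bibitem{klm} M. Kapovich, B. Leeb and J. Millson. Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. \emph{J. Differential Geom.}, 2009.
\bibitem{kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{li} R. Li. Certified sparse attention via perturbed retrieval. arXiv:2610.24991, 2026.
\bibitem{matousek} J. Matou\v sek. Reporting points in halfspaces. \emph{Comput. Geom.}, 1992.
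\bibitem{mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{mle} S. Mussmann, D. Levy and S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. \emph{UAI}, 2017.
\bibitem{nair} C. Nair. Equivalent formulations of hypercontractivity using information measures. \emph{International Zurich Seminar}, 2014.
\bibitem{sxy} B. Saha, Y. Xu and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.
\bibitem{source} G. Tzachristas, L. Deng, I. Tzachristas, G. Zhang and R. Chen. A mathematical theory of Top-$k$ sparse attention via total variation distance. arXiv:2512.07647, 2025.
\end{thebibliography}

\end{document}
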